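\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,natbib,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}^{\mathrm{sim}}}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rema}[Thm]{Remark}

\title{The Exact Order of the Last-Iterate Regret of 1/2-Tsallis-INF\\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling simple regret of a bandit algorithm is the expected gap of the arm that it plays in a given round. For $1/2$-Tsallis-INF with learning rate $\alpha/\sqrt t$ and $\alpha<1$, \citet{zhan2025} bounded it by $O(d^5\Delta^{-8}\log^4(2d)/t)$, where $d$ is the number of arms and $\Delta$ is the smallest positive gap. We determine this quantity up to constant factors. On every instance, in every round and for every $\alpha>0$, it has the same order as the regret of the deterministic FTRL iterate computed from the true mean losses. The constants depend only on $\alpha$ and are universal for $\alpha\le2$. In particular, the sampling simple regret is $O(t^{-1}\sum_{i:\Delta_i>0}\Delta_i^{-1})$ and $O(\sqrt{d/t})$, with no burn-in and with any number of optimal arms. Each suboptimal arm is played with probability $O(d\Delta^{-2}/t)$, and we show that the exponents of $d$ and $\Delta$ cannot be improved. We also obtain a Bregman-divergence bound that allows several optimal arms.
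\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit with gaps $\Delta_i$, the benchmark for the regret over $T$ rounds is $H\log T$, where $H=\sum_{i:\Delta_i>0}1/\Delta_i$ \citep{lai1985,auer2002}. The $1/2$-Tsallis-INF algorithm of \citet{zimmert2021} attains this order and is also minimax optimal, up to a constant, against adversarial losses. This is called the Best-of-Both-Worlds (BOBW) property. The algorithm applies Follow-the-Regularized-Leader (FTRL) to importance-weighted loss estimates, with regularizer $\Psi(p)=-4\sum_i\sqrt{p_i}$ and learning rate $\eta_t=\alpha/\sqrt t$.

A cumulative bound leaves open how well the algorithm plays in a specified round. \citet{zhan2025} addressed this by studying the sampling simple regret $\Reg_t=\E[\Delta_{I_t}]$. Their main theorem states that, for $0<\alpha<1$, the probability $p_{t,i}$ of a suboptimal arm and the simple regret satisfy
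\begin{equation}\label{eq:old}
\E[p_{t,i}]=O_\alpha\!\left(\frac{d^4\log^4(2d)}{\Delta^8t}\right),
\qquad
\Reg_t=O_\alpha\!\left(\frac{d^5\log^4(2d)}{\Delta^8t}\right).
\end{equation}
They also proved $\Reg_t\ge H/(\alpha^2t)$ for a unique optimal arm, once $t$ exceeds a multiple of $d/\Delta^2$. The exponent of $t$ is therefore known, but the two bounds differ by large powers of $d$ and $1/\Delta$. The condition $\alpha<1$ also excludes the value $\alpha=2$ that \citet{zimmert2021} use with this estimator. This paper answers the following question:
\begin{quote}
\textit{What is the order of the sampling simple regret of $1/2$-Tsallis-INF, as a function of the round and of all the gaps?}
\end{quote}

\subsection{Contribution}

Let $\bar r_t$ be the regret of the distribution that FTRL would choose if its cumulative loss estimate were $t$ times the true mean vector. We prove that
\[
C_\alpha^{-1}\,\bar r_t\le\Reg_t\le C_\alpha\,\bar r_t
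\qquad\text{for all instances, all $t\ge1$ and all $\alpha>0$.}
\]
Thus the estimation noise changes the expected regret of each round by at most a constant factor. Summing over $t$ determines the cumulative pseudo-regret up to the same factor at every horizon.

As a consequence, the two bounds in \eq{eq:old} improve to $O_\alpha(d/(\Delta^2t))$ and $O_\alpha(H/t)$. One might expect the factor $d$ in the first bound to be removable, since it is absent without noise. We give an instance on which it is necessary. Finally, we bound the expected Bregman divergence to the set of optimal distributions by a multiple of $H/\sqrt t$. \citet{zhan2025} list both the dependence on the dimension and the gaps, and the Bregman bound without uniqueness, as open directions.

\subsection{Related Works}

\paragraph{Best-of-Both-Worlds (BOBW)}
The problem originates with \citet{bubeck2012}. The self-bounding analysis of \citet{wei2018} and \citet{zimmert2021} gives logarithmic regret when the optimal arm is unique. \citet{masoudian2021} sharpened it for Tsallis-INF. \citet{ito2021} proved the bound $O(H\log T+d)$ without uniqueness, and \citet{jin2023} treated other regularizers. These are upper bounds on cumulative regret.

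\paragraph{Dynamics of Tsallis-INF}
The closest work is \citet{zhan2025}. Its Lyapunov method comes from \citet{zhan2026}, who show that the probability that a unique optimal arm is not the empirical leader decays polynomially when $\alpha<1$. For two arms and any $\alpha$, \citet{riou2026} identify a Markov process limit of the normalized estimated gap and derive the exact coefficient of $\log T$ in the cumulative regret. That coefficient is strictly larger than the noiseless one, so our upper bound cannot hold with $C_\alpha=1$. Their result is asymptotic for a fixed two-armed instance. Ours does not identify the constant, but it holds in each round and uniformly over $d$ and the gaps.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:strategy} reduces the simple-regret upper bound to two global estimates and explains their proofs. Section~\ref{sec:breg} proves the Bregman bound, and Section~\ref{sec:conc} concludes. The appendices contain all remaining proofs.

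\section{Preliminaries}\label{sec:prelim}

\subsection{The Problem Setting and Notation}

The arms are $\cI=\{1,\dots,d\}$, and the loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^d$ are i.i.d.\ with mean $\mu$. In round $t$ the learner draws $I_t$ from a distribution $p_t$ and sees only $\ell_{t,I_t}$. Put $\Delta_i=\mu_i-\min_j\mu_j$, $\cO=\{i:\Delta_i=0\}$ and $\cS=\cI\setminus\cO$. We assume $\cS\ne\varnothing$, write $\Delta=\min_{i\in\cS}\Delta_i$, and fix some $i_*\in\cO$. Let
\[
r_t=\sum_i\Delta_ip_{t,i},\qquad \Reg_t=\E[r_t].
\]
For $\delta\ge0$ define
\[
\cA_\delta=\{i:\Delta_i\le\delta\},\qquad H_\delta=\sum_{i:\Delta_i>\delta}\frac1{\Delta_i},\qquad H=H_0 .
\]

\textbf{Notation}\quad
We write $\mathscr F_t$ for the history of the first $t$ rounds, $\E_t=\E[\,\cdot\mid\mathscr F_t]$, $x^+=\max\{x,0\}$ and $p(\cB)=\sum_{i\in\cB}p_i$. The set of distributions supported on $\cB\subseteq\cI$ is $\mathcal P_{\cB}$. The symbols $C_\alpha$ and $C$ denote positive constants that depend only on $\max\{\alpha,2\}$ and may differ between occurrences. A subscript $n$ indicates that the constant may also depend on $n$.

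\subsection{FTRL Policy}

Fix $\alpha>0$. The $1/2$-Tsallis-INF algorithm uses
\[
p_t=\argmin_{p\in\mathcal P_{\cI}}\ \frac{\alpha}{\sqrt t}\langle p,\hat L_t\rangle+\Psi(p),
\qquad
\hat L_t=\sum_{s<t}\hat\ell_s,
\qquad
\hat\ell_{s,i}=\frac{\ell_{s,i}\mathbf 1\{I_s=i\}}{p_{s,i}} .
\]
By the first-order optimality condition,
\begin{equation}\label{eq:kkt}
p_{t,i}=\frac{4t}{\alpha^2(\hat L_{t,i}-\lambda_t)^2},
\end{equation}
where $\lambda_t<\min_i\hat L_{t,i}$ is the unique number for which these probabilities sum to one. Replacing $\hat L_t$ by $t\mu$ gives the \emph{noiseless iterate} and its regret:
\begin{equation}\label{eq:noiseless}
\bar p_{t,i}=\frac{4}{\alpha^2t(\Delta_i+\varepsilon_t)^2},
\qquad
\bar r_t=\sum_i\Delta_i\bar p_{t,i}.
\end{equation}
Here $\varepsilon_t>0$ is determined by $\sum_i\bar p_{t,i}=1$. The Bregman divergence of $\Psi$ is
\begin{equation}\label{eq:breg}
D_\Psi(u,p)=2\sum_i\frac{(\sqrt{u_i}-\sqrt{p_i})^2}{\sqrt{p_i}} .
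\end{equation}

\section{Main Results}\label{sec:main}

We give the upper bounds first and then the lower bounds. None of the general bounds assumes a unique optimal arm.

\subsection{Sampling-Distribution and Simple-Regret Upper Bounds}

\begin{Thm}[Comparison with the noiseless iterate]\label{thm:main}
For every $\alpha>0$, every instance and every $t\ge1$,
\[
\Reg_t\le C_\alpha\,\bar r_t .
\]
\end{Thm}

Eliminating $\varepsilon_t$ gives explicit bounds.

\begin{Cor}\label{cor:explicit}
For every $\alpha>0$, $t\ge1$ and $i\in\cS$,
\[
\Reg_t\le C_\alpha\sum_{j\in\cS}\frac{\Delta_j}{|\cO|+\alpha^2\Delta_j^2t}\le\frac{C_\alpha H}{\alpha^2t},
\qquad
\Reg_t\le\frac{C_\alpha}{\alpha}\sqrt{\frac{|\cS|}{t}},
\]
and
\[
\E[p_{t,i}]\le\frac{C_\alpha H}{\alpha^2\Delta_it}\le\frac{C_\alpha d}{\alpha^2\Delta^2t}.
\]
\end{Cor}

\begin{proof}
Since $\bar p_{t,i_*}\le1/|\cO|$, we have $\alpha^2t\varepsilon_t^2\ge4|\cO|$, which gives the first bound. The second follows from $\Delta_j\bar p_{t,j}\le2\sqrt{\bar p_{t,j}}/(\alpha\sqrt t)$ and the Cauchy--Schwarz inequality. The third follows from $\Delta_i\E[p_{t,i}]\le\Reg_t$.
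\end{proof}

The corollary improves both parts of \eq{eq:old}. Its first bound also decreases as optimal arms are added. Summed over $T$ rounds, it bounds the pseudo-regret by
\[
\frac{C_\alpha}{\alpha^2}\sum_{j\in\cS}\frac1{\Delta_j}\log\left(1+\frac{\alpha^2\Delta_j^2T}{|\cO|}\right),
\]
with no additive term.

\subsection{Bregman-Divergence Upper Bound}

When several arms are optimal, we measure the divergence to the nearest optimal distribution.

\begin{Thm}\label{thm:breg}
Let $n=|\cO|$. For every $\alpha>0$ and $t\ge1$,
\[
\E\Big[\min_{u\in\mathcal P_{\cO}}D_\Psi(u,p_t)\Big]\le\frac{C_{\alpha,n}H}{\alpha\sqrt t}.
\]
\end{Thm}

For $n=1$ and $\alpha<1$, Theorem~3.4 of \citet{zhan2025} gives this rate with $d/\Delta$ in place of $H$.

\subsection{Lower Bounds}

The bound of Theorem~\ref{thm:main} is attained, up to a constant, on every instance and in every round.

\begin{Thm}\label{thm:lower}
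For every $\alpha>0$, every instance, every $t\ge1$ and every $i\in\cI$,
\[
\Reg_t\ge\frac{\bar r_t}{C_\alpha},
\qquad
\sqrt{\E[p_{t,i}]}\ge\E\big[\sqrt{p_{t,i}}\big]\ge\frac1{C_\alpha(\alpha\Delta_i\sqrt t+\sqrt d)} .
\]
\end{Thm}

If $t\ge4d/(\alpha\Delta)^2$, then $\varepsilon_t\le\Delta$, so $\Reg_t$ has order $H/(\alpha^2t)$. In the same range, \eq{eq:breg} and the second inequality show that the order $H/(\alpha\sqrt t)$ in Theorem~\ref{thm:breg} is tight.

The noiseless iterate satisfies $\bar p_{t,i}\le4/(\alpha^2\Delta_i^2t)$. The next result shows that Theorem~\ref{thm:main} has no analogue for individual arms.

\begin{Thm}[The dimension factor is necessary]\label{thm:dim}
For every $\alpha>0$ there are $\nu\in(0,1/16]$ and integers $N,d_0$ with the following property. For all $d\ge d_0$, the Bernoulli instance with means $(\nu,2\nu,1,\dots,1)$ satisfies
\[
\E[p_{t,2}]\ge\frac{\nu}{48}\qquad\text{at }t=Nd .
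\]
\end{Thm}

Suppose that $\E[p_{t,i}]=O_\alpha(d^k\Delta^{-l}/t)$ for all instances, rounds and suboptimal arms. Theorem~\ref{thm:dim} forces $k\ge1$, and Theorem~\ref{thm:lower} forces $l\ge2$. Corollary~\ref{cor:explicit} attains both values. The two lower bounds are proved in Appendix~\ref{app:lower}.

\begin{Rema}
The proofs of Theorems~\ref{thm:main}, \ref{thm:breg} and~\ref{thm:lower} use only that $\ell_t\in[0,1]^d$ is conditionally independent of $I_t$ given $\mathscr F_{t-1}$ and that $\E_{t-1}[\ell_{t,i}-\ell_{t,i_*}]=\Delta_i$. These theorems therefore also hold against the stochastically constrained adversaries of \citet{wei2018}.
\end{Rema}

\section{Proof Strategy for the Simple Regret Bound}\label{sec:strategy}

Multiplying all losses by $\alpha/2$ and replacing $\alpha$ by $2$ leaves $p_t$ and $\bar p_t$ unchanged. It multiplies $\Delta_i$, $r_t$, $\bar r_t$ and $\varepsilon_t$ by $\alpha/2$. \emph{In all proofs from here on, we therefore take $\alpha=2$ and losses in $[0,b]$}, where $b\ge1$ is the value of $\max\{1,\alpha/2\}$ before rescaling. The constants $C$ depend only on $b$. Set $t_0=\lceil16b^4\rceil$.

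With $Y_{t,i}=\hat L_{t,i}-\lambda_t$, \eq{eq:kkt} becomes $p_{t,i}=t/Y_{t,i}^2$. Define
\begin{gather*}
Z_t=\sum_ip_{t,i}^{3/2},\qquad
a_t=\frac1{\sqrt t\,Z_t},\qquad
\theta_t=\frac1{Z_t}\sum_i\Delta_ip_{t,i}^{3/2},\\
v_t(c)=\frac1{\sqrt t}\sum_ip_{t,i}^{3/2}(\Delta_i-c)^2,\qquad v_t=v_t(\theta_t).
\end{gather*}
Thus $\theta_t$ is the mean gap under the weights $p_{t,i}^{3/2}/Z_t$, and $v_t$ is proportional to the variance of the gap under these weights. For a fixed target round $T$, write
\begin{equation}\label{eq:scales}
\varepsilon=\varepsilon_T,\quad
\bar r=\bar r_T,\quad
m=T\varepsilon^2,\quad
h=T\bar r=\sum_i\frac{\Delta_i}{(\Delta_i+\varepsilon)^2},\quad
\Lambda_t=\sqrt{mt}+h .
\end{equation}
The number $m=1/\bar p_{T,i_*}$ is the effective number of arms on which $\bar p_T$ is spread. The goal is $T\,\E[r_T]\le Ch$.

\subsection{Proof sketch}

The argument starts from two one-step estimates, which hold in every reachable state for $t\ge t_0$ (Lemmas~\ref{lem:step} and~\ref{lem:weighted}):
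\begin{align}
\E_{t-1}[Y_{t+1,i}-Y_{t,i}]&\le\Delta_i-\theta_t+25b^2a_t,\label{eq:Ydrift}\\
\frac t{t+1}\E_{t-1}[r_{t+1}]&\le\Big(1+\frac{54b^2}t\Big)r_t-2v_t .\label{eq:rdrift}
\end{align}
In \eq{eq:rdrift}, the term $-2v_t$ contracts the part of $r_t$ that comes from arms with $\Delta_i>2\theta_t$. The rest of $r_t$ is at most $2\theta_t$. By \eq{eq:Ydrift}, $\theta_t$ is also the rate at which the nonnegative process $Y_{t,i_*}$ is pulled down. So $\sum_t\E[\theta_t]$ is controlled by the opposing term $a_t$. H\"older's inequality bounds that term by $\theta_t/2$ plus a deterministic sequence with known partial sums (Lemma~\ref{lem:holder}).

This reasoning gives $\E[r_T]\le C(\varepsilon+\bar r)$. Removing $\varepsilon$ takes different arguments for bounded and for large $m$. They yield the following two estimates, proved in Appendix~\ref{app:global}.

\begin{Lem}[Few near-optimal arms]\label{lem:few}
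Let $\delta\ge0$, and suppose that $\cA_\delta\ne\cI$ and $|\cA_\delta|\le n$. Put $x_t=\min_{j\in\cA_\delta}p_{t,j}^{-1/2}$ and $L=5bn+1$. Then, for every $T\ge1$,
\[
T\,\E[r_T]+\sqrt T\,\E[(x_T-L)^+]\le C_n(T\delta+H_\delta).
\]
\end{Lem}

\begin{Lem}[Many near-optimal arms]\label{lem:many}
Let $\gamma=54b^2+1$ and $K=\lceil2\gamma\rceil+4$. If $T\ge t_0$ and $m\ge2(K+1)$, then $\E[r_T]\le C\bar r$.
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the elementary facts in Lemma~\ref{lem:scales}. If $T<t_0$, they give $r_T\le4b^2t_0^2\bar r$. If $T\ge t_0$ and $m\ge2(K+1)$, Lemma~\ref{lem:many} applies. In the remaining case, let $\delta$ be the largest gap in $\cA_\varepsilon$. Then $\cA_\delta=\cA_\varepsilon$, and
\[
|\cA_\delta|\le8(K+1),\qquad\delta\le8(K+1)\bar r,\qquad H_\delta\le4T\bar r .
\]
If $\cA_\delta=\cI$, then $r_T\le\delta$. Otherwise apply Lemma~\ref{lem:few} with $n=8(K+1)$.
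\end{proof}

\subsection{Structural changes in the Lyapunov argument}

\subsubsection{The regret itself as a potential}

\citet{zhan2025} apply a potential with an inverse-square branch to the difference of two empirical minima, and they prove contraction over blocks of rounds. We keep the inverse square but use it for every arm, through $r_t=t\sum_i\Delta_iY_{t,i}^{-2}$. Its first-order drift is then a negative variance in every state, so single steps suffice. The scalar maximization that converts this drift into a bound (Lemma~\ref{lem:absorb}) is a pointwise form of the self-bounding step of \citet{zimmert2021}. The same kind of maximization appears in Lemma~6 of \citet{riou2026} for their limit process.

\subsubsection{Linear growth in each coordinate}

The squared relative increment of $Y_{t,i}$ has conditional mean up to order $b^2/t$. A potential that grows quadratically in one coordinate therefore restricts the learning rate. Our potentials grow at most linearly in each coordinate, which allows every $\alpha$. In Lemma~\ref{lem:few} we use a function of $\min_{j\in\cA_\delta}Y_{t,j}$ that vanishes when some near-optimal arm has constant probability. To handle a change of minimizer, we compare with the current minimizer one round at a time, as \citet{zhan2025} do.

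\subsubsection{Products over disjoint groups of arms}

For large $m$, we multiply $r_t$ by a product of $K$ shifted averages of $Y_{t,j}$ over disjoint groups of near-optimal arms. Only one arm is played per round, so at most one factor receives an importance-weighted loss. The product is then at least a constant times $\Lambda_t^K$ on every path, and its mean is at most a constant times $\Lambda_t^K$. Once $\sqrt{mt}\ge h$, it grows like $t^{K/2}$. We show that the mean of the weighted regret grows at most like $t^\gamma$, apart from a source term of the desired size, where $\gamma$ does not depend on $K$. Taking $K$ large gives the required contraction.

\section{Proof of Theorem~\ref{thm:breg}}\label{sec:breg}

Use Lemma~\ref{lem:few} with $\delta=0$, and let $j\in\cO$ attain $x_t$. Form $u\in\mathcal P_\cO$ from $p_t$ by moving the mass $P=p_t(\cS)$ to arm $j$. Since $(\sqrt{p_{t,j}+P}-\sqrt{p_{t,j}})^2\le P$ and $P\le\min\{1,\sum_{i\in\cS}\sqrt{p_{t,i}}\}$, \eq{eq:breg} gives
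\[
D_\Psi(u,p_t)\le2\sum_{i\in\cS}\sqrt{p_{t,i}}+2Px_t\le2(1+L)\sum_{i\in\cS}\sqrt{p_{t,i}}+2(x_t-L)^+ .
\]
The Cauchy--Schwarz inequality gives $\E\sum_{i\in\cS}\sqrt{p_{t,i}}\le\sqrt{H\E[r_t]}$. By Lemma~\ref{lem:few}, both terms on the right have expectation at most $C_nH/\sqrt t$. Undoing the rescaling replaces $H$ by $2H/\alpha$. \qed

\section{Concluding Remarks}\label{sec:conc}

The sampling simple regret of $1/2$-Tsallis-INF has the order of the explicit quantity $\bar r_t$ on every instance, in every round and for every $\alpha$. The algorithm is not modified, so its adversarial guarantees are retained. We did not optimize $C_\alpha$, and the value produced by the proof is large and grows quickly with $\alpha$ for $\alpha>2$. Its true growth remains to be determined. We also do not know whether the constant in Theorem~\ref{thm:breg} must depend on $|\cO|$, and our proofs do not cover the reduced-variance estimator of \citet{zimmert2021}.

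\appendix

\section{Important Facts}\label{app:facts}

The statements in this appendix are deterministic or hold on every path. Throughout the appendices we use the normalization of Section~\ref{sec:strategy}, and we omit the index $t$ when the round is fixed.

\subsection{Structural properties of the iterates}

\begin{Lem}\label{lem:basic}
Let $t\ge1$ and $p_{\max}=\max_ip_{t,i}$.
\begin{enumerate}
\item[(1)] If $t\le d$, then $p_{\max}\le1/(d-t+1)$. For all $t$, $p_{\max}\le t/d$.
\item[(2)] $p_{\max}^{3/2}\le Z\le1$, $\ p_{\max}\le tZ^2$, and $p_{\max}\le t^{1/4}Z$.
\item[(3)] $\sqrt t\le Y_i\le\hat L_{t,i}+\sqrt{dt}$ for every $i$.
\item[(4)] $|\cG|^{-1}\sum_{j\in\cG}Y_j\ge\sqrt{|\cG|t}$ for every nonempty $\cG\subseteq\cI$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) At least $d-t+1$ arms have not been played. Their estimates are zero, so each has probability $p_{\max}$. Moreover, $t(d-t+1)\ge d$ for $1\le t\le d$.

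(2) The first claim is immediate. Jensen's inequality gives $Z^2\ge1/d$, so (1) gives $p_{\max}\le tZ^2$. Multiplying by $p_{\max}^3\le Z^2$ gives the last claim.

(3) The lower bound follows from $p_i\le1$. Some arm $j$ has $p_j\ge1/d$, that is, $Y_j\le\sqrt{dt}$, and $Y_i=Y_j+\hat L_{t,i}-\hat L_{t,j}$.

(4) Apply Jensen's inequality to $\sum_{j\in\cG}Y_j^{-2}\le1/t$.
\end{proof}

By (3) and induction on $t$, each $Y_{t,i}$ is a bounded random variable. All expectations below are therefore finite.

\subsection{Auxiliary estimates for the Lyapunov analysis}

The first estimate controls $a_t$. For $\cB\subseteq\cI$ let
\[
F_\cB(y)=\sum_{i\in\cB}(\Delta_i+y)^{-2},\qquad\Gamma_\cB(t)=\int_0^\infty\min\{t,F_\cB(y)\}\,dy .
\]
Since $\int_0^\infty\min\{t,n/y^2\}\,dy=2\sqrt{nt}$, for every $\delta\ge0$ we have
\begin{equation}\label{eq:Gamma}
\Gamma_{\cI\setminus\cA_\delta}(t)\le H_\delta,\qquad\Gamma_\cI(t)\le2\sqrt{|\cA_\delta|t}+H_\delta .
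\end{equation}

\begin{Lem}\label{lem:holder}
For every nonempty $\cB\subseteq\cI$ and $M\ge1$, there is a deterministic sequence $\chi_t\ge0$ such that, for all $t\ge1$,
\[
Ma_t\,p_t(\cB)^{3/2}\le\theta_t+\chi_t,\qquad t\chi_t\le\sum_{s=1}^t\chi_s\le M^2\Gamma_\cB(t).
\]
\end{Lem}

\begin{proof}
Let $y(s)=\inf\{y>0:F_\cB(y)\le s\}$ for $s>0$, and put $\chi_t=y(t/M^2)$. For every $y>\chi_t$, H\"older's inequality gives
\[
p_t(\cB)^{3/2}\le F_\cB(y)^{1/2}\sum_{i\in\cB}(\Delta_i+y)p_{t,i}^{3/2}\le\frac{\sqrt t}M\,Z_t(\theta_t+y).
\]
Letting $y\downarrow\chi_t$ proves the first claim. The function $y(\cdot)$ is nonincreasing, and $\int_0^ty(s)\,ds=\Gamma_\cB(t)$ by Tonelli's theorem. Hence $t\chi_t\le\sum_{s\le t}\chi_s\le M^2\Gamma_\cB(t/M^2)\le M^2\Gamma_\cB(t)$.
\end{proof}

The second estimate absorbs arms with large gaps into the variance term.

\begin{Lem}\label{lem:absorb}
For all $M>0$ and $c,\delta\ge0$,
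\[
\frac Mt\sum_{i:\Delta_i>\max\{2c,\delta\}}\Delta_ip_{t,i}\le v_t(c)+\frac{3M^3H_\delta}{t^2}.
\]
Consequently,
\begin{equation}\label{eq:absorb}
\frac Mtr_t\le v_t(c)+\frac{M(2c+\delta)}t+\frac{3M^3H_\delta}{t^2}.
\end{equation}
\end{Lem}

\begin{proof}
If $\Delta_i>2c$, then $(\Delta_i-c)^2\ge\Delta_i^2/4$. With $z=\Delta_i\sqrt{tp_i}$,
\[
\frac Mt\Delta_ip_i-\frac{p_i^{3/2}(\Delta_i-c)^2}{\sqrt t}\le\frac{Mz^2-z^3/4}{t^2\Delta_i}\le\frac{64M^3}{27t^2\Delta_i}.
\]
Sum over the indicated arms. The other arms contribute at most $2c+\delta$ to $r_t$.
\end{proof}

\begin{Lem}\label{lem:rec}
Let $3\le s\le u$ and $\phi_t,S_t\ge0$. If $\frac t{t+1}\phi_{t+1}\le(1-\frac3t)\phi_t+S_t$ for $s\le t<u$, then
\[
u^2\phi_u\le s^2\phi_s+8\sum_{t=s}^{u-1}t^2S_t .
\]
\end{Lem}

\begin{proof}
Multiply by $t^2(1+1/t)^3$, use $(1+1/t)^3(1-3/t)\le1$, and sum.
\end{proof}

\subsection{The scales of the noiseless iterate}

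\begin{Lem}\label{lem:scales}
The quantities in \eq{eq:scales} satisfy the following.
\begin{enumerate}
\item[(1)] $1\le m\le d$, $\ |\cA_\varepsilon|\le4m$, $\ |\cA_{2\bar r}|\ge m/2$, and $H_\varepsilon\le4h$. Every $i\in\cA_\varepsilon$ has $\Delta_i\le4m\bar r$.
\item[(2)] $\Gamma_\cI(t)\le4\Lambda_t$ for all $t\ge1$, and $d\le8b\Lambda_1^2$.
\item[(3)] $r_t\le4b^2th$ for all $t\ge1$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) The largest entry of $\bar p_T$ is $1/m$, so $1\le m\le d$. Each $i\in\cA_\varepsilon$ has $\bar p_{T,i}\ge1/(4m)$, which bounds both $|\cA_\varepsilon|$ and $\Delta_i$. Markov's inequality gives $\bar p_T(\cA_{2\bar r})\ge1/2$, so $|\cA_{2\bar r}|\ge m/2$. If $\Delta_i>\varepsilon$, then $1/\Delta_i\le4\Delta_i/(\Delta_i+\varepsilon)^2$, so $H_\varepsilon\le4h$.

(2) The first claim follows from (1) and \eq{eq:Gamma}. All gaps are at most $b$, so $d\le|\cA_\varepsilon|+bH_\varepsilon\le4m+4bh$. Now use $\Lambda_1\ge1$.

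(3) Since $\varepsilon\le\sqrt d$, we have $(\Delta_i+\varepsilon)^2\le4b^2d$, and hence $\sum_i\Delta_i\le4b^2dh$. Lemma~\ref{lem:basic}(1) gives $r_t\le(t/d)\sum_i\Delta_i$.
\end{proof}

\section{Local Lyapunov Estimates}\label{app:local}

Fix $t\ge t_0$, and put
\[
X=\lambda_{t+1}-\lambda_t,\qquad\xi_i=\frac{Y_{t+1,i}-Y_{t,i}}{Y_{t,i}}=\frac{\hat\ell_{t,i}-X}{Y_i}>-1,\qquad\omega_i=(1+\xi_i)^{-2}.
\]
Then $\frac t{t+1}p_{t+1,i}=p_i\omega_i$. Direct expansion gives
\begin{equation}\label{eq:taylor}
\omega_i=1-2\xi_i+\varphi(\xi_i),\qquad\varphi(\xi)=\frac{\xi^2(3+2\xi)}{(1+\xi)^2}\ge0 .
\end{equation}
If $\xi_i\ge-1/2$, then
\begin{equation}\label{eq:taylor2}
\varphi(\xi_i)\le8\xi_i^2,\qquad\omega_i\le4,\qquad|\omega_i-1|\le6|\xi_i| .
\end{equation}

\subsection{One-step motion of the normalizer}

\begin{Lem}\label{lem:step}
For $t\ge t_0$ and every arm $i$, the following hold.
\begin{enumerate}
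\item[(1)] $-a\le X\le b/Z$, $\ a\le Y_i/\sqrt t$, and $|X|\le Y_i/2$. In particular, $\xi_i\ge-1/2$.
\item[(2)] $\E_{t-1}[X^2]\le2b^2aY_i$ and $\E_{t-1}[\xi_i^2]\le6b^2/t$.
\item[(3)] $\E_{t-1}[Y_{t+1,i}-Y_{t,i}]=\Delta_i-\theta+\rho$, where $\rho$ does not depend on $i$ and $a/4\le\rho\le25b^2a$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $W=Z^{-1}\sum_jp_j^{3/2}\hat\ell_{t,j}=\ell_{t,I_t}\sqrt{p_{I_t}}/Z$. Then $\sum_jp_j\xi_j=(W-X)/(ta)$. The normalization of $p_{t+1}$ reads $\sum_jp_j\omega_j=1-1/(t+1)$, so \eq{eq:taylor} gives the identity
\begin{equation}\label{eq:identity}
W-X=\frac{ta}2\Big(\frac1{t+1}+\sum_jp_j\varphi(\xi_j)\Big).
\end{equation}

(1) By \eq{eq:identity}, $X\le W\le b/Z$. Lemma~\ref{lem:basic}(2) and $t\ge16b^4$ give
\[
\frac a{Y_i}=\frac{\sqrt{p_i}}{tZ}\le\frac1{\sqrt t}\le\frac12,
\qquad
\frac W{Y_i}\le\frac{b\,p_{\max}}{Z\sqrt t}\le\frac b{t^{1/4}}\le\frac12 .
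\]
It remains to prove $X\ge-a$. Otherwise $\xi_j>a/Y_j$ for every $j$. Since $(1+z)^{-2}\le1-z$ on $[0,1/2]$, this would give
\[
\sum_jp_j\omega_j<1-\sum_j\frac{p_ja}{Y_j}=1-\frac1t,
\]
contradicting the normalization.

(2) From $-a\le X\le W$ and $\sum_jp_j^2\le\sqrt{p_{\max}}\,Z$ we obtain
\[
\E_{t-1}[X^2]\le a^2+\frac{b^2\sum_jp_j^2}{Z^2}\le a^2+\frac{b^2\sqrt{p_{\max}}}Z .
\]
This is at most $2b^2aY_i$, because $a\le Y_i$ and $1/Z=a\sqrt t\le aY_i$. Dividing the same bound by $Y_i^2=t/p_i$ gives
\[
\frac{\E_{t-1}[X^2]}{Y_i^2}\le\frac1t+\frac{b^2p_{\max}^{3/2}}{tZ}\le\frac{2b^2}t .
\]
Also $\E_{t-1}[\hat\ell_{t,i}^2]/Y_i^2\le b^2/t$. Together these bound $\E_{t-1}[\xi_i^2]$ by $6b^2/t$.

(3) Unbiasedness gives $\E_{t-1}[\hat\ell_{t,i}-W]=\Delta_i-\theta$. Set $\rho=\E_{t-1}[W-X]$. Eqs.~\eqref{eq:identity} and~\eqref{eq:taylor2} and part (2) give $a/4\le\rho\le(1+48b^2)a/2$.
\end{proof}

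\subsection{One-step drift of the weighted regret}

Fix $T$ and use the notation of \eq{eq:scales}. Let $\cG_1,\dots,\cG_k$ be disjoint nonempty subsets of $\cA_{2\bar r}$, where $k\ge0$. Define
\begin{equation}\label{eq:weights}
U_{t,l}=h+\frac1{|\cG_l|}\sum_{j\in\cG_l}Y_{t,j},\qquad\Pi_t=\prod_{l=1}^kU_{t,l},\qquad\sigma_t=\sum_{l=1}^k\frac1{U_{t,l}} .
\end{equation}
For $k=0$ we have $\Pi_t=1$ and $\sigma_t=0$, and the next lemma gives \eq{eq:rdrift}. For general $k$, it is essential that the coefficient $54b^2$ stays the same.

\begin{Lem}\label{lem:weighted}
There is $\kappa\ge1$, depending only on $b$ and $k$, such that for $t\ge t_0$,
\begin{align}
\frac{\E_{t-1}[\Pi_{t+1}]}{\Pi_t}&\le1+\frac{2k}T+(\kappa a_t-\theta_t)\sigma_t,\label{eq:Pidrift}\\
\frac t{t+1}\,\frac{\E_{t-1}[r_{t+1}\Pi_{t+1}]}{\Pi_t}&\le\Big(1+\frac{54b^2}t+\frac{2k}T+(\kappa a_t-\theta_t)\sigma_t\Big)r_t-2v_t-\frac{\theta_t}{2t}.\label{eq:wdrift}
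\end{align}
\end{Lem}

\begin{proof}
Write $U_{t+1,l}/U_{t,l}=1+f_l-g_l$, where
\[
f_l=\frac1{|\cG_l|U_l}\sum_{j\in\cG_l}\hat\ell_{t,j}\ge0,\qquad g_l=\frac X{U_l}.
\]
Since $U_l\ge\min_iY_i\ge1$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:fg}
|g_l|\le\frac12,\qquad-g_l\le\frac a{U_l}\le1,\qquad\E_{t-1}\sum_lg_l^2\le2b^2a\sigma,\qquad\E_{t-1}\sum_lf_l\le b\sigma\le bk .
\end{equation}
The gaps in each group are at most $2h/T$, and $U_l\ge h$. Lemma~\ref{lem:step}(3) therefore gives
\begin{equation}\label{eq:linear}
\E_{t-1}\sum_l(f_l-g_l)\le\frac{2k}T+(25b^2a-\theta)\sigma .
\end{equation}

\medskip\noindent\textbf{The product.}\quad
At most one $f_l$ is nonzero, so
\[
\frac{\Pi_{t+1}}{\Pi_t}=\prod_l(1-g_l)+\sum_lf_l\prod_{l'\ne l}(1-g_{l'})\le e^{-\sum_lg_l}+e^{a\sigma}\sum_lf_l\le1+\sum_l(f_l-g_l)+R,
\]
where $R=e^k\big(k\sum_lg_l^2+a\sigma\sum_lf_l\big)$. The last step uses Taylor's theorem with $|\sum_lg_l|\le k$ and $a\sigma\le k$. By \eq{eq:fg}, $\E_{t-1}[R]\le3ke^kb^2a\sigma$. Together with \eq{eq:linear}, this proves \eq{eq:Pidrift}.

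\medskip\noindent\textbf{The cross terms.}\quad
Multiplying by $\omega_i\le4$ gives
\[
\omega_i\frac{\Pi_{t+1}}{\Pi_t}\le\omega_i+\sum_l(f_l-g_l)+(\omega_i-1)\sum_lf_l+|\omega_i-1|\sum_l|g_l|+4R .
\]
By \eq{eq:taylor2} and Lemma~\ref{lem:step}(1),
\[
\omega_i-1\le6(-\xi_i)^+\le\frac{6X^+}{\sqrt t}\le6ba,
\qquad
|\omega_i-1|\sum_l|g_l|\le\xi_i^2+9k\sum_lg_l^2 .
\]
We also have $\omega_i\le1-2\xi_i+8\xi_i^2$ and $9\E_{t-1}[\xi_i^2]\le54b^2/t$. With $\kappa=(31+18k+12ke^k)b^2$, Eqs.~\eqref{eq:fg} and~\eqref{eq:linear} now give
\[
\E_{t-1}\Big[\omega_i\frac{\Pi_{t+1}}{\Pi_t}\Big]\le1-2\E_{t-1}[\xi_i]+\frac{54b^2}t+\frac{2k}T+(\kappa a-\theta)\sigma .
\]
Multiply by $\Delta_ip_i$ and sum over $i$. This proves \eq{eq:wdrift}, because Lemma~\ref{lem:step}(3) gives
\[
\sum_i\Delta_ip_i\E_{t-1}[\xi_i]=\frac1{\sqrt t}\sum_i\Delta_ip_i^{3/2}(\Delta_i-\theta+\rho)=v_t+\frac{\rho\theta}{ta}\ge v_t+\frac\theta{4t}.\qedhere
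\]
\end{proof}

\section{Proofs of the Global Estimates}\label{app:global}

\subsection{Proof of Lemma~\ref{lem:few}}

Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,(x-L+1)^+\}$. This function is convex and nondecreasing, and $\psi'$ is $1$-Lipschitz. It vanishes on $[0,L-1]$, has slope one on $[L,\infty)$, and satisfies $(x-L)^+\le\psi(x)\le x$. Put $B_t=\sqrt t\,\psi(x_t)$.

Since $\cA_\delta\ne\cI$, we have $bH_\delta\ge1$ and $d\le n+bH_\delta$. For $t\le t_0$, Lemma~\ref{lem:basic}(3) therefore gives
\begin{equation}\label{eq:fewinit}
tr_t\le CH_\delta,\qquad\E[B_t]\le\E[Y_{t,i_*}]\le bt+\sqrt{dt}\le C_nH_\delta .
\end{equation}
This proves the lemma for $T\le t_0$. For $T>t_0$, define
\[
w=\max_{t\le T}t\,\E[r_t],\qquad\Theta=\sum_{t=t_0}^{T-1}\E\big[\theta_t\mathbf 1\{x_t>2L\}\big].
\]
We bound each of these quantities in terms of the other.

\paragraph{Control of $\Theta$.}
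Fix $t\ge t_0$, and let $j\in\cA_\delta$ be the smallest index attaining $x=x_t$. Since $\psi(z)/z$ is nondecreasing, $\sqrt t\,\psi(y/\sqrt t)$ is nonincreasing in $t$ for fixed $y$. Hence
\[
B_{t+1}\le\sqrt t\,\psi(Y_{t+1,j}/\sqrt t)=\sqrt t\,\psi\big(x(1+\xi_j)\big).
\]
Whenever $x>\sqrt{2n}$, we have $p_t(\cA_\delta)\le n/x^2<1/2$. There are three cases.

\emph{Case $x\le\sqrt{2n}$.} Since $\hat\ell_{t,j}\le bx^2$ and $|X|\le Y_j/2$, we have $x(1+\xi_j)\le\frac32x+bx^2\le L-1$. Thus $B_{t+1}=0$.

\emph{Case $\sqrt{2n}<x\le2L$.} Here $Z\ge x^{-3}$, so $a\le8L^3/\sqrt t$. The Lipschitz property of $\psi'$ and Lemma~\ref{lem:step} give
\[
\E_{t-1}[B_{t+1}]-B_t\le\psi'(x)(\Delta_j-\theta+\rho)+\frac{\sqrt t\,x^2}2\,\E_{t-1}[\xi_j^2]\le\delta+\frac{C_n}{\sqrt t}.
\]
Every gap outside $\cA_\delta$ is at least $1/H_\delta$, so $H_\delta r_t\ge1/2$ in this case.

\emph{Case $x>2L$.} Both $x$ and $x(1+\xi_j)$ lie where $\psi$ has slope one. Take $\chi_t$ from Lemma~\ref{lem:holder} with $\cB=\cI\setminus\cA_\delta$ and $M=150b^2$. Since $p_t(\cB)\ge1/2$, we have $50b^2a\le\theta+\chi_t$, and so
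\[
\E_{t-1}[B_{t+1}]-B_t\le\delta-\theta+25b^2a\le\delta-\frac\theta2+\frac{\chi_t}2 .
\]

In all three cases,
\[
\E_{t-1}[B_{t+1}]-B_t+\frac{\theta_t}2\mathbf 1\{x_t>2L\}\le\delta+\frac{\chi_t}2+\frac{C_n}{\sqrt t}\min\{1,H_\delta r_t\}.
\]
Take expectations and sum over $t_0\le t<T$. By \eq{eq:Gamma}, $\sum_t\chi_t\le CH_\delta$. Moreover, $\E\min\{1,H_\delta r_t\}\le\min\{1,H_\delta w/t\}$, and $\sum_{t\ge1}t^{-1/2}\min\{1,z/t\}\le4\sqrt z$ for all $z\ge0$. With \eq{eq:fewinit}, this gives
\begin{equation}\label{eq:Theta}
\E[B_T]+\frac\Theta2\le C_n\big(T\delta+H_\delta+\sqrt{H_\delta w}\big).
\end{equation}

\paragraph{Control of $w$.}
Now let $M=54b^2+3$. If $x\le2L$, then $p_j^{3/2}\ge1/(8L^3)$. The $j$-th term in the definition of $v_t$ then shows that $(\Delta_j-\theta)^2\le8L^3\sqrt t\,v_t$. Hence
\[
v_t(\Delta_j)=v_t+\frac Z{\sqrt t}(\Delta_j-\theta)^2\le9L^3v_t .
\]
In this case, apply \eq{eq:absorb} with $c=\Delta_j\le\delta$ and with $9L^3M$ in place of $M$, and divide by $9L^3$. If $x>2L$, apply \eq{eq:absorb} with $c=\theta$. Either way,
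\[
\frac Mtr_t\le v_t+\frac Ct\big(\delta+\theta_t\mathbf 1\{x_t>2L\}\big)+\frac{C_nH_\delta}{t^2}.
\]
Combining this with \eq{eq:rdrift} yields
\[
\frac t{t+1}\E[r_{t+1}]\le\Big(1-\frac3t\Big)\E[r_t]+\frac Ct\Big(\delta+\E\big[\theta_t\mathbf 1\{x_t>2L\}\big]\Big)+\frac{C_nH_\delta}{t^2}.
\]
Lemma~\ref{lem:rec} and \eq{eq:fewinit} give $w\le C_n(T\delta+H_\delta+\Theta)$.

\paragraph{Completion.}
Substituting \eq{eq:Theta} gives $w\le C_n(T\delta+H_\delta+\sqrt{H_\delta w})$, and hence $w\le C_n(T\delta+H_\delta)$. By \eq{eq:Theta}, $\E[B_T]$ satisfies a bound of the same form. \qed

\subsection{Proof of Lemma~\ref{lem:many}}

By Lemma~\ref{lem:scales}(1), $|\cA_{2\bar r}|\ge m/2\ge K+1$. We can therefore choose disjoint sets $\cG_1,\dots,\cG_{K+1}\subseteq\cA_{2\bar r}$, each of size at least $m/(4(K+1))$. Define $U_{t,l}$ by \eq{eq:weights}. Lemma~\ref{lem:basic}(4) gives the pathwise bound
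\begin{equation}\label{eq:Ulower}
U_{t,l}\ge\Lambda_t/C .
\end{equation}
For $J\subseteq\{1,\dots,K+1\}$, let $\Pi_t^J=\prod_{l\in J}U_{t,l}$ and $\sigma_t^J=\sum_{l\in J}1/U_{t,l}$. Without a superscript, $\Pi_t$ and $\sigma_t$ refer to $J=\{1,\dots,K\}$. Put $\phi_t=\E[r_t\Pi_t]$. By \eq{eq:Ulower}, it suffices to prove
\begin{equation}\label{eq:goal}
\phi_T\le Ch\Lambda_T^K/T .
\end{equation}

Fix a value of $\kappa$ for which Lemma~\ref{lem:weighted} holds for all $k\le K+1$. Lemma~\ref{lem:holder} with $\cB=\cI$ and $M=2\kappa$, together with Lemma~\ref{lem:scales}(2), gives
\begin{equation}\label{eq:chi}
2\kappa a_t\le\theta_t+\chi_t,\qquad t\chi_t\le\sum_{s\le t}\chi_s\le C\Lambda_t .
\end{equation}

\paragraph{Moments of the products.}
We claim that, for every $J$ and $t_0\le t\le T$,
\begin{equation}\label{eq:moments}
\E[\Pi_t^J]+\sum_{s=t_0}^{t-1}\E[\theta_s\sigma_s^J\Pi_s^J]\le C\Lambda_t^{|J|}.
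\end{equation}
For $t=t_0$, consider
\[
Q_s=\prod_{l\in J}\Big(h+\sqrt{dt_0}+b(t_0-s)+\frac1{|\cG_l|}\sum_{j\in\cG_l}\hat L_{s,j}\Big),\qquad1\le s\le t_0 .
\]
In each round at most one group average increases, and each increment has conditional mean at most $b$. For $u_l\ge0$ we have $\prod_lu_l+b\sum_l\prod_{l'\ne l}u_{l'}\le\prod_l(u_l+b)$. Thus $Q_s$ is a supermartingale. Lemmas~\ref{lem:basic}(3) and~\ref{lem:scales}(2) give
\[
\E[\Pi_{t_0}^J]\le\E[Q_{t_0}]\le Q_1\le C\Lambda_1^{|J|}.
\]

For larger $t$ we use induction on $|J|$. The case $J=\varnothing$ is trivial. Since $\sigma_s^J\Pi_s^J=\sum_{l\in J}\Pi_s^{J\setminus\{l\}}$, Eqs.~\eqref{eq:Pidrift} and~\eqref{eq:chi} and the induction hypothesis give
\[
\E[\Pi_{s+1}^J]+\frac12\E[\theta_s\sigma_s^J\Pi_s^J]\le\Big(1+\frac{2(K+1)}T\Big)\E[\Pi_s^J]+C\chi_s\Lambda_s^{|J|-1}.
\]
The last terms sum over $s<t$ to at most $C\Lambda_t^{|J|}$, and $(1+2(K+1)/T)^T\le C$. Dropping the term with $\theta_s$ and iterating gives $\E[\Pi_t^J]\le C\Lambda_t^{|J|}$. Summing the full inequality over $s$ then proves \eq{eq:moments}.

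For $J=\{1,\dots,K+1\}$ we have $\sigma_s^J\Pi_s^J\ge\Pi_s$. In particular,
\begin{equation}\label{eq:budget}
\sum_{s=t_0}^{t-1}\E[\theta_s\Pi_s]\le C\Lambda_t^{K+1}.
\end{equation}

\paragraph{A coarse bound.}
Let $t_0\le t<T$. Eqs.~\eqref{eq:Ulower} and~\eqref{eq:chi} give $(\kappa a_t-\theta_t)\sigma_t\le\chi_t\sigma_t/2\le C/t$. The coefficient of $r_t$ in \eq{eq:wdrift} is therefore at most $1+C/t$. Apply \eq{eq:absorb} with $c=\theta_t$, $\delta=\varepsilon$ and a sufficiently large constant $M$. Since $t\varepsilon\le\sqrt{mt}$ and $H_\varepsilon\le4h$, \eq{eq:moments} gives
\[
\frac t{t+1}\phi_{t+1}\le\Big(1-\frac3t\Big)\phi_t+\frac Ct\E[\theta_t\Pi_t]+\frac{C\Lambda_t^{K+1}}{t^2}.
\]
Lemma~\ref{lem:scales}(3) and \eq{eq:moments} also give $\phi_{t_0}\le Ch\Lambda_{t_0}^K$. By Lemma~\ref{lem:rec} and \eq{eq:budget},
\begin{equation}\label{eq:coarse}
\phi_t\le C\Lambda_t^{K+1}/t,\qquad t_0\le t\le T .
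\end{equation}

Let $s$ be the largest integer in $[t_0,T]$ with $\sqrt{ms}\le h$, and let $s=t_0$ if there is none. In the first case, \eq{eq:coarse} applies with $\Lambda_s\le2h$. In the second case, we use the bound on $\phi_{t_0}$. Both give
\begin{equation}\label{eq:start}
\phi_s\le Ch\Lambda_s^K/s .
\end{equation}
If $s=T$, this is \eq{eq:goal}. Otherwise $h<\sqrt{m(s+1)}$, and so
\begin{equation}\label{eq:late}
\Lambda_t\le3\sqrt{mt}\le3\Lambda_T\sqrt{t/T},\qquad s\le t\le T .
\end{equation}

\paragraph{A sharper drift after round $s$.}
We claim that, pathwise for $s\le t<T$,
\begin{equation}\label{eq:key}
(\kappa a_t-\theta_t)\sigma_tr_t\le v_t+\frac{\theta_t}{2t}+\frac{Ch}{t^2}.
\end{equation}
We may assume $\kappa a>\theta$. Eqs.~\eqref{eq:chi} and~\eqref{eq:late} then give
\begin{equation}\label{eq:small}
\theta<\kappa a\le\chi_t\le C\sqrt{m/t}.
\end{equation}
By \eq{eq:Ulower}, there is a constant $C_1$, depending only on $b$, such that the left side of \eq{eq:key} is at most
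\[
\frac{C_1a}{\sqrt{mt}}\sum_i\Delta_ip_i .
\]
The prefactor is at most $C/t$ by \eq{eq:small}. By Lemma~\ref{lem:absorb}, the arms with $\Delta_i>\max\{2\theta,\varepsilon\}$ thus contribute at most $v_t+Ch/t^2$.

Every other arm has $\Delta_i+\varepsilon\le C\sqrt{m/t}$, by \eq{eq:small} and $\varepsilon=\sqrt{m/T}$. We compare its contribution with its term in
\[
\frac\theta{2t}=\frac a{2\sqrt t}\sum_i\Delta_ip_i^{3/2}.
\]
Maximizing the difference over $p_i\ge0$ and using \eq{eq:small} gives
\[
\frac{a\Delta_i}{\sqrt t}\Big(\frac{C_1p_i}{\sqrt m}-\frac{p_i^{3/2}}2\Big)\le\frac{Ca\Delta_i}{\sqrt t\,m^{3/2}}\le\frac{C\Delta_i}{tm}\le\frac{C\Delta_i}{t^2(\Delta_i+\varepsilon)^2}.
\]
By the definition of $h$, these differences sum to at most $Ch/t^2$. This proves \eq{eq:key}.

\paragraph{Completion.}
Substitute \eq{eq:key} into \eq{eq:wdrift}, multiply by $\Pi_t$, and take expectations. Since $\gamma=54b^2+1$, \eq{eq:moments} gives
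\[
\phi_{t+1}\le\exp\Big(\frac\gamma t+\frac{2K}T\Big)\phi_t+\frac{Ch\Lambda_t^K}{t^2},\qquad s\le t<T .
\]
The product of the exponential factors from round $t$ to round $T-1$ is at most $C(T/t)^\gamma$. Iterating, and using Eqs.~\eqref{eq:start} and~\eqref{eq:late}, we get
\[
\phi_T\le Ch\Lambda_T^K\left[\frac1s\Big(\frac sT\Big)^{K/2-\gamma}+\sum_{t=s}^{T-1}\frac1{t^2}\Big(\frac tT\Big)^{K/2-\gamma}\right].
\]
Because $K/2-\gamma\ge2$, the bracket is at most $2/T$. This proves \eq{eq:goal}. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Both proofs use the following consequence of \eq{eq:Ydrift} and Lemma~\ref{lem:holder}, applied with $\cB=\cI$ and $M=50b^2$. For $t_0\le s\le T$,
\begin{equation}\label{eq:optimal}
\E_{s-1}\Big[Y_{T,i_*}+\frac12\sum_{t=s}^{T-1}\theta_t\Big]\le Y_{s,i_*}+C\Gamma_\cI(T).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

As in the lower bound of \citet{zhan2025}, we combine unbiasedness with Jensen's inequality. The new input is a bound on $\E[Y_{T,i_*}]$ in terms of the noiseless iterate.

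Fix $T$ and use the notation of \eq{eq:scales}. For $t\le t_0$, Lemmas~\ref{lem:basic}(3) and~\ref{lem:scales}(2) give $\E[Y_{t,i_*}]\le bt+\sqrt{dt}\le C\Lambda_1$. If $T>t_0$, apply also \eq{eq:optimal} with $s=t_0$. In either case, $\E[Y_{T,i_*}]\le C\Lambda_T=CT(\varepsilon+\bar r)$. Unbiasedness gives $\E[Y_{T,i}-Y_{T,i_*}]=(T-1)\Delta_i$, so
\begin{equation}\label{eq:jensen}
\sqrt{\E[p_{T,i}]}\ge\E\big[\sqrt{p_{T,i}}\big]\ge\frac{\sqrt T}{\E[Y_{T,i}]}\ge\frac1{C\sqrt T(\Delta_i+\varepsilon+\bar r)} .
\end{equation}
Both $\varepsilon$ and $\bar r$ are at most $\sqrt{d/T}$, by Lemma~\ref{lem:scales}(1) and the proof of Corollary~\ref{cor:explicit}. After undoing the rescaling, this proves the bound for individual arms.

If $\Delta_i\ge\bar r/2$, then $\Delta_i+\varepsilon+\bar r\le3(\Delta_i+\varepsilon)$, and \eq{eq:jensen} gives $\E[p_{T,i}]\ge\bar p_{T,i}/C$. The other arms contribute at most $\bar r/2$ to $\bar r$. Hence
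\[
\E[r_T]\ge\frac1C\sum_{i:\Delta_i\ge\bar r/2}\Delta_i\bar p_{T,i}\ge\frac{\bar r}{2C}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

A single early loss raises the estimate of the optimal arm by order $d$. We show that, with constant probability, arm $2$ is still ahead of it when the other arms have lost most of their probability.

Let $\beta$ be half of the original $\alpha$, so that the rescaled losses lie in $\{0,\beta\}$. Let $N\ge1$ be an integer to be chosen, and set
\[
\nu=\frac1{16N},\qquad d\ge d_0=2t_0,\qquad s=\lfloor d/2\rfloor,\qquad T=Nd .
\]
Then $s\ge t_0$ and $s-1\ge d/3$. The constants $C$ below do not depend on $N$ or $d$.

\paragraph{An early loss of the optimal arm.}
Let $\tau$ be the first round in which arm $1$ or arm $2$ is played and returns a nonzero loss. For $t\le\min\{\tau,s\}$ both estimates are zero, so Lemma~\ref{lem:basic}(1) gives $p_{t,1}=p_{t,2}\in[1/d,2/d]$. In such a round, $\tau=t$ has conditional probability $3\nu p_{t,1}$, and arm $1$ accounts for one third of it. The event $\mathcal E=\{\tau<s,\ I_\tau=1\}\in\mathscr F_{s-1}$ therefore satisfies
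\[
\P(\mathcal E)\ge\frac13\Big(1-\Big(1-\frac{3\nu}d\Big)^{s-1}\Big)\ge\frac{1-e^{-\nu}}3\ge\frac\nu6 .
\]
On $\mathcal E$ we have $\hat L_{\tau+1,1}\in[\beta d/2,\beta d]$ and $\hat L_{\tau+1,2}=0$. Unbiasedness after round $\tau$ and Lemma~\ref{lem:basic}(3) give
\[
\E[\hat L_{T,2}\mid\mathcal E]\le2\beta\nu T=\frac{\beta d}8,\qquad\E[Y_{s,1}\mid\mathcal E]\le Cd .
\]
Since $\hat L_{T,1}\ge\beta d/2$ on $\mathcal E$, Markov's inequality yields
\begin{equation}\label{eq:ahead}
\P(p_{T,2}\ge p_{T,1}\mid\mathcal E)\ge\frac34 .
\end{equation}

\paragraph{The remaining arms.}
Since $\Gamma_\cI(T)\le2\sqrt{dT}$, \eq{eq:optimal} gives $\sum_{t=s}^{T-1}\E[\theta_t\mid\mathcal E]\le C\sqrt{dT}$. Combine \eq{eq:rdrift} with \eq{eq:absorb}, taking $M=54b^2+3$, $c=\theta_t$ and $\delta=\sqrt{d/T}$. For this $\delta$ we have $H_\delta\le\sqrt{dT}$. Lemma~\ref{lem:rec}, applied to $\E[r_t\mid\mathcal E]$, gives
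\[
T^2\,\E[r_T\mid\mathcal E]\le s^2b+CT\sqrt{dT},\qquad\text{so}\qquad\E[r_T\mid\mathcal E]\le\frac C{\sqrt N}.
\]
Arms $3,\dots,d$ have rescaled gaps at least $\beta/2$. Thus $p_{T,1}+p_{T,2}\le1/2$ implies $r_T\ge\beta/4$. Choose $N$, depending only on $\alpha$, so that Markov's inequality bounds the conditional probability of this event by $1/4$. Together with \eq{eq:ahead}, this gives $\P(p_{T,2}\ge1/4\mid\mathcal E)\ge1/2$. Hence $\E[p_{T,2}]\ge\frac\nu6\cdot\frac12\cdot\frac14=\frac\nu{48}$. \qed

\end{document}
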